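# The Price of Complete Neighbor Information in Recurrent Temporal Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal graph networks sample a few neighbors at each event and rely on node-wise hidden states to supply the rest. We determine how much sampling is needed for this to lose nothing, so that a query at any node recovers the full history of its $K$-hop neighborhood. Events arrive one at a time on $n$ nodes. Hidden states have unrestricted size and are reached along sampled edges, and there is no global state. Cost is the expected number of sampled edges per event or query, amortized over the stream.

For $K\le\sqrt n$, the optimal cost is $\Theta(K\log n)$. It is attained by *hub revision*, a recurrent layer that never errs. Shallow models need polynomially many samples: for fixed $K$ and fixed depth $L\ge K$, the optimal cost is $n^{1/(L/K+O(1))}$, and for $K=1$ it is $n^{1/L}$ up to a logarithmic factor. Models in which an event updates only its two endpoints, such as recurrent temporal revision, need $\Omega(n)$ samples at every depth. All lower bounds are unconditional and hold for randomized models.

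## 1 Introduction

Purchases, messages and page edits produce graphs that grow by one interaction at a time. A network that predicts the next interaction usually describes a node by aggregating over its earlier partners, their partners, and so on [2, 3, 4]. These neighborhoods quickly become too large to read, so implementations read a sample. Expressiveness guarantees, however, are usually proved for networks that read everything.

Chen et al. [1] set out to close this gap with recurrent temporal revision graph networks (RTRGN). Each node keeps a hidden state that absorbs its neighbors as they arrive, and a sampled revision step refreshes what has since changed. Their stated goal is complete neighbor information at the cost of subsampling. Their expressiveness analysis assumes that revision reads all neighbors, so it leaves open whether that goal can be reached, by their architecture or by any other.

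We answer this question. The goal cannot be reached if events update only their endpoints. If events may also update the nodes they sample, constant depth still requires polynomially many samples. With logarithmic depth, $O(K\log n)$ samples give the entire $K$-hop history, whatever the degrees, and this is optimal. Depth therefore has a use beyond enlarging the receptive field. Even *one* hop of complete information needs depth $\Omega(\log n/\log\log n)$ if the sample is to be polylogarithmic.

Our contributions are the following. Section 2 defines the model and the expected amortized cost.

- We propose hub revision, which recovers the $K$-hop history at depth $L$ with cost $O\big((L+\log n)\,n^{K/(L-K+1)}\big)$.
- We prove that every model has cost $\Omega(K\log(n/K))$, and that depth $L$ forces cost $\Omega\big((n/K)^{1/(L/K+3/2)}\big)$. For $K=1$ we obtain the matching exponent $1/L$.
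- We prove a linear lower bound for models that update only the endpoints of an event.
- For each fixed $K$, we remove amortization at polylogarithmic cost, with high probability.

These results concern access to information, as do the injectivity arguments of [1, 3, 5]. They do not bound the precision of a hidden state or the arithmetic needed to decode it.

## 2 Preliminaries

### 2.1 Temporal Graph Modeling

A *stream* is a finite sequence of operations at times $1,2,\dots$, involving at most $n\ge2$ nodes. The bound $n$ is known. An operation is either an *event* or a *query*. An event is an ordered pair of distinct nodes together with features, and pairs may repeat. A query specifies a node that has already appeared.

The events up to time $t$ form an undirected multigraph with distance $d_t$. A node is isolated until its first event. We name it by the time of that event and its position in the pair, so names do not depend on arbitrary identifiers.

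The *record* of $u$ has one entry for each event at $u$. The entry gives the time, the endpoints, the features, and the base embedding of $u$ after the event. For $1\le K\le n$, the *$K$-hop history* of $u$ at time $t$ consists of the records of all $v$ with $d_t(u,v)\le K$.

### 2.2 Sampled Neighbor Aggregation

**Definition 1 (Sampled recurrent model).** Each node holds a state, which includes its record. An operation starts at the endpoints of its event, or at the queried node. It repeatedly *samples* an edge at a node already reached, and thereby reaches the other endpoint. It may read and rewrite the states of all reached nodes. Its decisions may depend arbitrarily on its input, the states it has read, the time, and a shared random seed.

The model has *depth* $L$ if every reached node is joined to a starting node by at most $L$ sampled edges. It has *cost* $B$ if, on every fixed stream of $M$ operations, the expected total number of sampled edges is at most $BM$.

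**Definition 2 (Endpoint model).** An endpoint model is a sampled recurrent model in which an event changes only the states of its two endpoints.

TGN [2], PINT [3] and RTRGN with the caching scheme of [1] are endpoint models when they process one event at a time. With $L$ layers and $d$ sampled neighbors per node, they have depth $L$ and cost $O(d+\dots+d^L)$. Definition 1 also covers models that write to neighbors, such as APAN [7].

The definition excludes a state shared by all nodes. Such a state could simply store the whole stream.

### 2.3 Expressiveness under Sampling

**Definition 3 ($K$-completeness).** A model is *$K$-complete* if, on every fixed stream, each query returns the $K$-hop history of its node with probability at least $2/3$. Returning an embedding from which a fixed decoder recovers the history also counts.

A $K$-complete model can reproduce any $K$-layer network that aggregates over *all* neighbors, whatever its aggregator or time encoding. We write $B_K(n,L)$ for the infimum of the costs of $K$-complete models of depth $L$, and allow $L=\infty$.

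## 3 The Proposed Method

### 3.1 Hub Revision

Each node selects a few nearby nodes as *hubs*. It reports its events to them, and consults them when queried. This works provided that any two nodes within distance $K$ share a hub. We select hubs by exponential random shifts, following Miller, Peng and Xu [14] and Elkin and Neiman [15].

Fix an integer $L\ge K$, and put
$$T=L-K+1,\qquad \beta=\frac{\ln n}{T}.$$
Each node $c$ receives an independent *priority* $\xi_c$, with density proportional to $e^{-\beta x}$ on $[0,T)$. Define the scores, the best score and the hub set of $u$ by
$$s_t(u,c)=\xi_c-d_t(u,c),\qquad m_t(u)=\max_c s_t(u,c),\qquad H_t(u)=\{c:\ s_t(u,c)\ge m_t(u)-K\}.\tag{1}$$

We call $(u,c)$ *renewed at time $t$* if $c\in H_t(u)$ and $d_t(u,c)<d_{t-1}(u,c)$. An event is processed in three steps.

1. Find the renewed pairs and update the hub sets (Appendix A.1).
2. For every renewed pair $(u,c)$, add the record of $u$ to the hidden state of $c$.
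3. Add the updated record of each endpoint to the hidden states of all its hubs.

A query at $u$ returns the name of $u$ and the sum of the hidden states of its hubs. Here "add" may mean set union. For attributes from a countable set, it may also mean ordinary addition of injective encodings, as in [3, 5]; see Appendix A.2.

Priorities are indexed by the names of Section 2.1, and ties are broken by those names and by event times. The model is thus invariant under relabeling of nodes for every fixed seed. It cannot produce the false positives that [1] identifies in positional features.

### 3.2 Model Expressiveness

Our main result is the following.

**Theorem 1.** *Let $n\ge16K$.*

*(a) If $K\le\sqrt n$, then $B_K(n,\infty)=\Theta(K\log n)$, and depth $O(K\log n)$ attains this cost.*

*(b) For every integer $L\ge K$, with $j=\lfloor L/K+1/2\rfloor$,*
$$\frac K{24}\Big(\frac n{4K}\Big)^{1/(j+1)}\ \le\ B_K(n,L)\ \le\ 16\,(L+\ln n)\,n^{K/(L-K+1)}.$$

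*(c) For every integer $L\ge1$,*
$$\frac1{24}\Big(\frac n6\Big)^{1/L}\ \le\ B_1(n,L)\ \le\ 16\,(L+\ln n)\,n^{1/L}.$$

**Table 1.** Sampled edges per operation for complete $K$-hop information.

| Models | Necessary | Sufficient |
|---|---|---|
| Endpoint models, any depth | $\Omega(n)$ | $n-1$ (read everything) |
| Fixed depth $L$, with $K=1$ | $\Omega(n^{1/L})$ | $O(n^{1/L}\log n)$ |
| Fixed $K$ and fixed depth $L\ge K$ | $\Omega(n^{K/(L+3K/2)})$ | $O(n^{K/(L-K+1)}\log n)$ |
| Any depth, $K\le\sqrt n$ | $\Omega(K\log n)$ | $O(K\log n)$ |

The theorem follows from the next two propositions. Full proofs are in Appendix B.

**Proposition 1.** *Hub revision has depth $L$, answers every query correctly, and has cost at most $16(L+\ln n)\,n^{K/(L-K+1)}$.*

One event can change the hubs of many nodes, and each renewal is announced along every edge of the node concerned. The proof shows that the expected number of renewals at a node over its *whole lifetime* is small. Up to a factor $O(n^{K/T})$, renewals are charged to definite increases of the best score, which never exceeds $T$.

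We next show that no other sampler, state space or update rule does much better.

**Proposition 2.** *Let $n\ge16K$. Every $K$-complete model has cost at least $\frac K{12}\lfloor\log_4(n/K)\rfloor$. If it has depth $L\ge K$, it also satisfies the lower bound in Theorem 1(b), and for $K=1$ the one in Theorem 1(c).*

The edges of the hard graphs come in many directions. News can pass between two adjacent branch nodes only by a route that uses the direction joining them. The event does not know which neighbor will be queried, and the query does not know which neighbor was active. Between them, they must sample a constant fraction of all directions. The query is asked for just one bit: whether an event has just occurred within distance $K$.

Writing to sampled nodes is essential to the upper bound.

**Proposition 3.** *For every $K\ge1$ and $n\ge5$, a $K$-complete endpoint model of any depth has cost at least $\frac1{12}\lfloor(n-3)/2\rfloor$.*

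In particular, no choice of weights, width, depth or sampler gives RTRGN complete one-hop information on all streams with $o(n)$ samples.

Finally, a deployed model may have a budget for each individual operation. For fixed $K$, a polylogarithmic budget still suffices.

**Proposition 4.** *There are an absolute constant $C$ and a $K$-complete model that never errs, with the following property. On every fixed stream, with probability at least $1-1/n$, every operation samples at most $(C\log n)^{3K}$ edges.*

## 4 Related Works

TGAT [4], TGN [2], PINT [3] and RTRGN [1] aggregate over sampled temporal neighborhoods. APAN [7] delivers messages to neighbors' mailboxes, and position-aware networks [21] communicate through random anchor sets. For static graphs, GNNAutoScale [6] shows that edge sampling can damage Weisfeiler–Leman expressiveness. It avoids the damage by reading stored embeddings of all neighbors.

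Incremental inference evaluates a given network as the graph changes. Systems such as [10, 11] reduce recomputation by reusing unaffected results. InstantGNN [8] maintains approximate linear propagation, and Banihashem et al. [9] treat nonlinear propagation. Our question is which samples are needed to retain the exact neighborhood, for all networks at once.

The closest earlier ideas come from distributed computing. Meeting at a shared node is distributed match-making [13]. On a fixed graph, our hub sets are a form of the sparse covers and regional matchings of Awerbuch and Peleg [12], which exhibit a trade-off of the same shape as our upper bound. Rule (1) adapts [14, 15], and random-shift clustering has been maintained dynamically in [16]. The one-hop step in Proposition 4 adapts streaming spanner constructions [17]. Gossip algorithms deliver complete neighborhoods with few contacts [19], but all nodes act in every round, whereas here nothing happens except at an operation.

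Lower bounds for related distance structures commonly use graphs of large girth, and their sharp form depends on the girth conjecture [18]. We use quotients of the hypercube by binary codes, which are also known as hard instances for metric embeddings [20]. What is new here is the matching analysis for event-driven recurrent models: optimal cost including all online maintenance, and unconditional lower bounds against every adaptive sampler.

## 5 Conclusion

Node-wise memory can supply complete $K$-hop information at an expected amortized price of $\Theta(K\log n)$ sampled edges, for $K\le\sqrt n$. Two architectural features are necessary for polylogarithmic cost. Events must write beyond their endpoints, and for fixed $K$ the depth must be $\Omega(\log n/\log\log n)$.

We have not determined the exact exponent at fixed depth when $K\ge2$. It also remains open whether $O(K\log n)$ can be attained deterministically, or without amortization.

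## A Appendix: Model Details

### A.1 Updating the Hub Sets

Node $u$ keeps a *table* with one entry for each $c\in H_t(u)$. The entry holds $c$, $\xi_c$, the distance to $c$, and the first edge of a shortest path to $c$. Initially the table contains only $u$, at distance $0$. A hub is reached by following the stored first edges.

An *offer* $(u,c,\delta)$ proposes that $u$ reach $c$ in $\delta$ steps, starting with the edge along which the offer arrives. Its score is $\xi_c-\delta$. When an event arrives, each endpoint offers all entries of its table to the other endpoint, with distances increased by one.

Pending offers are processed in nonincreasing order of score. An offer $(u,c,\delta)$ is *accepted* if both of the following hold:

- its score is at least the best score in the table of $u$, minus $K$;
- that table has no entry for $c$ with distance at most $\delta$.

On acceptance, $u$ stores the entry in place of any earlier entry for $c$. It discards the entries whose score is more than $K$ below its best score. It then offers $c$, at distance $\delta+1$, along each of its edges.

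### A.2 Hidden States as Sums

Suppose the set of possible record entries is countable. Choose real numbers $\iota(e)$, one for each entry $e$, that are linearly independent over $\mathbb Q$. Encode a record by the sum of $\iota$ over its entries, and let each hub accumulate the encodings it receives.

A sum of hub states is then a combination of the $\iota(e)$ with nonnegative integer coefficients. It determines the set of entries reported to those hubs. Thus, besides its record and table, a node needs only one real hidden coordinate. Repeated reports do no harm, and nothing has to be removed when a node drops a hub.

## B Appendix: Theoretical Results on Expressiveness

### B.1 Proof of Proposition 1

**Lemma 1.** *At every time:*

*(i) $m_t(u)\in[0,T)$, and $m_t(u)$ is nondecreasing in $t$;*

*(ii) every hub of $u$ is within distance $L$ of $u$;*

*(iii) if $c\in H_t(u)$, then $c$ is a hub of every node on every shortest path from $u$ to $c$;*

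*(iv) any two nodes within distance $K$ share a hub.*

*Proof.* Part (i) holds because $s_t(u,u)=\xi_u\ge0$, priorities are below $T$, and distances never increase. A hub has score at least $-K$, so its distance is less than $T+K=L+1$. This gives (ii).

For (iii), let $w$ follow $u$ on such a path. Since $m_t(w)\le m_t(u)+1$, we have
$$s_t(w,c)=s_t(u,c)+1\ge m_t(u)+1-K\ge m_t(w)-K.$$
Now continue along the path.

For (iv), suppose $d_t(u,v)\le K$ and $m_t(u)\ge m_t(v)$. Let $c$ attain $m_t(u)$. Then $s_t(v,c)\ge m_t(u)-K\ge m_t(v)-K$. ∎

**Lemma 2.** *The procedure of Appendix A.1 accepts exactly one offer for each renewed pair, with the correct distance, and accepts no other offer. It ends with correct tables.*

*Proof.* Assume the tables are correct at time $t-1$. We make three observations.

First, suppose $c\in H_t(u)$ and $(u,c)$ is not renewed. Then Lemma 1(i) gives $c\in H_{t-1}(u)$, with the same distance. Its stored first edge still begins a shortest path.

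Second, suppose $(u,c)$ is renewed, and let $uw$ be the first edge of a shortest path to $c$. By Lemma 1(iii), $c\in H_t(w)$. If $uw$ is the new edge, the rest of the path is old, so $c$ is already in the table of $w$ with the correct distance. If $uw$ is old, then
$$d_{t-1}(w,c)\ge d_{t-1}(u,c)-1>d_t(u,c)-1=d_t(w,c),$$
so $(w,c)$ is renewed, with score one higher than that of $(u,c)$.

Third, every offer and every table entry describes an actual walk, so its score is at most the true score. The best score in the table of $u$ therefore never exceeds $m_t(u)$. Hence a correct entry for a member of $H_t(u)$ is never discarded.

We now induct downward over the finitely many scores of offers and renewed pairs. Suppose the claim holds above $\sigma$, and consider the processing of offers of score $\sigma$. Every hub with true score above $\sigma$ has its correct entry. In particular, if $m_t(u)>\sigma$, the best score in the table of $u$ equals $m_t(u)$.

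It follows that an accepted offer $(u,c,\delta)$ of score $\sigma$ satisfies $\sigma\ge m_t(u)-K$, so $c\in H_t(u)$. If the pair were not renewed, or had true score above $\sigma$, its correct entry would already be present and the offer would be rejected. So the pair is renewed and $\delta$ is correct.

Conversely, by the second observation, a renewed pair of true score $\sigma$ receives a correct offer. By the third, the first such offer is accepted, and later ones are rejected. This completes the induction.

At the end, all members of $H_t(u)$ are present. Entries with score below $m_t(u)-K$ were discarded when the best score rose. ∎

The probabilistic analysis rests on one inequality. For a priority $\xi$, any $s\ge0$ and any $z\in[-\infty,\infty]$,
$$\Pr(\xi\ge z-s)\le e^{\beta s}\Big(\Pr(\xi>z)+\frac1n\Big).\tag{2}$$
For $s\ge T$ the right side is at least $1$. For $s<T$, the density $f$ satisfies $f(x)=e^{\beta s}f(x+s)$ on $[0,T-s)$. The remaining interval $[T-s,T)$ has probability $(e^{\beta s}-1)/(n-1)\le e^{\beta s}/n$. These two facts give (2).

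**Lemma 3.** *Fix a stream and a node $u$. Then $\mathbb E|H_t(u)|\le2n^{K/T}$ for every $t$. The expected total number of renewals at $u$ is at most $e\,(2L+\ln n)\,n^{K/T}$.*

*Proof.* Say that $c$ *leads by $\eta$* at time $t$ if $s_t(u,c)$ exceeds every other score at $u$ by more than $\eta$. Distances do not depend on priorities. Conditioning on all priorities other than $\xi_c$ and applying (2) gives
$$\Pr(c\in H_t(u))\le e^{\beta(K+\eta)}\Big(\Pr(c\text{ leads by }\eta\text{ at time }t)+\frac1n\Big).\tag{3}$$
At most one node leads by $0$, and $e^{\beta K}=n^{K/T}$. Summing (3) over $c$ with $\eta=0$ proves the first claim.

Let $P$ be the set of pairs $(t,c)$ such that $d_t(u,c)<d_{t-1}(u,c)$ and $d_t(u,c)\le L$. This set is not random, and $|P|\le nL$. By Lemma 1(ii), the renewals at $u$ are exactly the pairs in $P$ with $c\in H_t(u)$.

Take $\eta=\min\{1,1/\beta\}$. Suppose $(t,c)\in P$ and $c$ leads by $\eta$ at time $t$. The previous score of $c$ was at most $m_t(u)-1$, and every other previous score was at most $m_t(u)-\eta$. Hence $m_t(u)\ge m_{t-1}(u)+\eta$. By Lemma 1(i), this happens at most $T/\eta=\max\{T,\ln n\}$ times.

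Sum (3) over $P$ and use $e^{\beta\eta}\le e$. The expected number of renewals is at most $e\,n^{K/T}(\max\{T,\ln n\}+L)$. Since $T\le L$, the second claim follows. ∎

*Proof of Proposition 1.* **Correctness.** Steps 2 and 3 preserve the following invariant: if $c\in H_t(v)$, then $c$ holds the current record of $v$. Indeed, a node acquires a hub only through a renewal, and its record changes only at its own events.

By Lemma 1(iv), the hubs of $u$ together hold the current record of every node within distance $K$. All entries they hold are genuine. A breadth-first search through these entries therefore recovers the $K$-hop history.

**Depth.** If $(u,c)$ is renewed, a shortest path from $u$ to $c$ uses the new edge and has length at most $L$. By the second observation in Lemma 2, $c$ is renewed at every node of this path before the new edge. These nodes sample all their edges. So $u$ is joined to an endpoint by at most $L-1$ sampled edges, and its offers stay within depth $L$.

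By Lemma 1(iii), $c$ is also a hub of both endpoints. Steps 2 and 3 thus require only visits to the hubs of the endpoints. These visits, like those of a query, follow paths of length at most $L$.

**Cost.** Consider $M$ operations. The final degrees sum to at most $2M$, and a renewal at $u$ samples at most the final degree of $u$. By Lemma 3, all offers together sample at most
$$M+2Me\,(2L+\ln n)\,n^{K/T}$$
edges in expectation. Visits to hubs add at most $4MLn^{K/T}$. Since $4e+5<16$, the bound follows. ∎

### B.2 Proof of Proposition 2 and Theorem 1

**Lemma 4.** *Let $A$ be a finite vector space over $\mathbb F_2$, and let $g_1,\dots,g_q\in A$ with $q\ge2$. Assume one of the following:*

- *the $g_i$ are linearly independent, and $L=\infty$;*
- *any $2j+1$ or fewer of the $g_i$ are linearly independent, where $K\le L<\infty$ and $j=\lfloor L/K+1/2\rfloor$.*

*If $n\ge2Kq|A|$, then $B_K(n,L)\ge Kq/12$. For $K=1$, it suffices that $n\ge3|A|$.*

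*Proof.* **The stream.** Take $A$ as a set of *branch nodes*. Join each pair $\{v,v+g_i\}$ by its own path of $K$ edges, and say that these edges have *direction* $i$. Attach a private partner $v'$ to each branch node $v$. Add two decoy nodes that form a separate component. The number of nodes is
$$2|A|+(K-1)q|A|/2+2,$$
which is at most $2Kq|A|$, and at most $3|A|$ when $K=1$.

The stream first inserts all these edges, and then runs independent rounds. In each round, choose $v\in A$ and $i\in\{1,\dots,q\}$ uniformly and independently, and put $u=v+g_i$. According to a fair coin, issue either the event $(v,v')$ or an event between the decoys. Then query $u$. Since $u$ and $v$ are within distance $K$, the correct answer depends on the coin.

**The samples must meet.** Fix the seed and all earlier operations. Let $W(v)$ be the subgraph sampled by the event $(v,v')$. Let $R(u)$ be the subgraph sampled by the query at $u$ *after the decoy event*. Both include their starting nodes. The first depends only on $v$, and the second only on $u$.

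If they share no node, the query reads the same states under both outcomes of the coin, so it errs under at least one. The error probability is at most $1/3$. Averaging over the seed, the past and $(v,i)$ therefore gives
$$\Pr\big(W(v)\text{ and }R(u)\text{ share a node}\big)\ge\tfrac13.$$

**A meeting uses direction $i$.** When they meet, their union contains a simple path from $v$ to $u$ of length at most $2L$. This path is a concatenation of complete $K$-edge paths, whose generators sum to $g_i$. For finite $L$ there are at most $2j$ of them, because $2L/K<2j+1$.

If none had direction $i$, cancelling repeated generators would express $g_i$ as a sum of other generators, at most $2j$ of them in the finite case. This contradicts the hypothesis. The union therefore contains at least $K$ edges of direction $i$.

**Counting.** Write $|\cdot|$ for the number of edges. The index $i$ is uniform given $v$, and it is also uniform given $u$. So the expected number of edges of direction $i$ is at most $\mathbb E|W(v)|/q$ in $W(v)$, and at most $\mathbb E|R(u)|/q$ in $R(u)$. Hence
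$$\mathbb E|W(v)|+\mathbb E|R(u)|\ge Kq/3.$$

Each of these two samples is actually taken with probability $1/2$. A round thus costs at least $Kq/6$ in expectation, and it has two operations. Let the number of rounds tend to infinity. A bound on cost that holds for every fixed stream also holds for this random one, so the cost is at least $Kq/12$. ∎

*Proof of Proposition 2.* Let $q=\lfloor\log_4(n/K)\rfloor\ge2$, and use the standard basis of $A=\mathbb F_2^q$. Since $2Kq2^q\le K4^q\le n$, Lemma 4 gives the first bound. In particular, the cost is at least $K/6$ at every depth.

For finite depth we use the columns of an extended BCH parity-check matrix. Let $q\ge2$ be a power of two, let $A=\mathbb F_2\times\mathbb F_q^{\,j}$, and put
$$g_x=(1,x,x^3,\dots,x^{2j-1}),\qquad x\in\mathbb F_q.$$
Suppose that $\sum_{x\in X}g_x=0$ for some $X$ with $1\le|X|\le2j+1$. Then $\sum_{x\in X}x^k=0$ for $k=0$ and for all odd $k<2j$. Squaring extends this to all $0\le k\le2j$. This is impossible, because the Vandermonde matrix $(x^k)_{0\le k<|X|,\ x\in X}$ is invertible. So the independence hypothesis of Lemma 4 holds, with $|A|=2q^j$.

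Put $z=(n/4K)^{1/(j+1)}$. If $z\ge2$, let $q$ be the largest power of two not exceeding $z$. Then $2Kq|A|=4Kq^{j+1}\le n$, and the cost is at least $Kq/12\ge Kz/24$. If $z<2$, the same bound follows from the bound $K/6$.

For $K=1$ we have $j=L$, and Lemma 4 needs only $6q^L\le n$. The same argument applies with $z=(n/6)^{1/L}$. ∎

*Proof of Theorem 1.* Parts (b) and (c) combine Propositions 1 and 2. For (a), take $L=K\lceil\ln n\rceil+K-1$ in Proposition 1. Then $n^{K/T}\le e$, so the cost is $O(K\log n)$. For $K\le\sqrt n$, Proposition 2 gives the matching lower bound. ∎

### B.3 Proof of Proposition 3

Take a star with center $u$ and $N=\lfloor(n-3)/2\rfloor$ leaves. Give each leaf a private partner, and add two decoys. In each round choose a uniform leaf $v$. According to a fair coin, issue either $(v,v')$ or the decoy event, and then query $u$.

Define $R(u)$ as in Lemma 4. It is independent of $v$. The event $(v,v')$ changes only the states of $v$ and $v'$, and $v'$ can be reached only through $v$. So the query behaves identically under both outcomes of the coin unless $v\in R(u)$.

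As before, this forces $\Pr(v\in R(u))\ge1/3$, and hence $\mathbb E|R(u)|\ge N/3$. Each round costs at least $N/6$ in expectation, so the cost per operation is at least $N/12$. ∎

### B.4 Proof of Proposition 4

**Construction.** There are $K$ stages, numbered $0,\dots,K-1$. Each has its own independent priorities, drawn as in Section 3.1 but with $T=\lceil\ln n\rceil$, so that $\beta\le1$. Stage $i$ processes a sequence of *links*. A link joins two nodes and comes with a route between them in the graph. The links of stage $0$ are the events.

At stage $i$, node $u$ stores a set $C_i(u)$, initially $\{u\}$, with a route to each member. It also stores a *leader* $(c,\delta)$, initially $(u,0)$, with a route of $\delta$ links to $c$. The score of this leader is $\xi_c-\delta$.

When a link arrives, call its endpoints $a$ and $b$, chosen so that the leader $(c,\delta)$ of $a$ has score at least that of the leader of $b$. Then:

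1. If $\xi_c-\delta-1$ exceeds the score of the leader of $b$, make $(c,\delta+1)$ the leader of $b$, routed through $a$.
2. If $c\notin C_i(b)$, add it, routed through $a$. In that case, if $i<K-1$, also send to stage $i+1$ a link between $c$ and each earlier member of $C_i(b)$, routed through $b$.

The leader of $u$ always belongs to $C_i(u)$, so the two endpoints of every link end up with a common member. Leader scores are nonnegative, so each stored route has at most $T$ links. A link of stage $i$ therefore has a route of at most $(2T)^i$ edges.

Each node $u$ also keeps sets of record entries $D_0(u),\dots,D_K(u)$, where $D_0(u)$ is its own record. After an event, we restore the inclusions
$$D_i(u)\subseteq D_{i+1}(c)\qquad\text{for all }c\in C_i(u)\tag{4}$$
by copying, in increasing order of $i$. A query at $u$ reads $D_K(c_K)$ for all chains $u=c_0,c_1,\dots,c_K$ with $c_{i+1}\in C_i(c_i)$.

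**Correctness.** Suppose $u$ and $v$ are joined by a walk of $k\ge1$ links of stage $i$, where $k\le K-i$. For each link, choose a common member of the sets of its endpoints. Two consecutive choices lie in the same set $C_i(w)$, so they are equal or are linked at stage $i+1$. Thus a member of $C_i(u)$ is joined to a member of $C_i(v)$ by at most $k-1$ links of stage $i+1$. If $u=v$, choose $u$ itself on both sides.

Starting from two nodes within distance $K$, this produces two chains with the same final node. By (4), the query obtains every record in the $K$-hop history.

**The sets are small.** Fix $i$ and $u$, and condition on all earlier stages. This fixes the links of stage $i$. Let $\delta_t(c)$ be the least length of a walk from $c$ to $u$ that uses links among the first $t$, in increasing order of arrival. By induction on $t$, the score of the leader of $u$ is
$$m_t=\max_c\big(\xi_c-\delta_t(c)\big)\in[0,T).$$
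By the choice of $a$ and $b$, a node $c$ added to $C_i(u)$ at link $t$ satisfies $\xi_c-\delta_t(c)\ge m_t-1$.

Fix $y\in\{0,\dots,T-1\}$, and put
$$\mu_t=\sum_c\Pr\big(\xi_c-\delta_t(c)\ge y+1\big).$$
This sequence is nonrandom and nondecreasing, with $\mu_0\le1$. Let $\tau$ be the last index with $\mu_\tau\le6\ln n$. If link $\tau+1$ exists, independence of the priorities gives
$$\Pr(m_{\tau+1}<y+1)\le e^{-\mu_{\tau+1}}\le n^{-6}.$$

Outside this event, every node added while $m_t\in[y,y+1)$ is added by index $\tau$, and so satisfies $\xi_c-\delta_\tau(c)\ge y-1$. The number of nodes satisfying this inequality is a sum of independent indicators. By (2), its mean is at most $e^2(6\ln n+1)$. By the Chernoff bound, it is $O(\log n)$ except with probability $n^{-6}$.

There are at most $n^3$ triples $(i,u,y)$. So with probability at least $1-2n^{-3}\ge1-1/n$, all sets $C_i(u)$ have size at most $p=O(\log^2n)$ throughout the stream.

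**Cost.** Assume this size bound. One event produces at most $p^i$ links at stage $i$. Let $a_i$ be the number of nodes at which it changes $D_i$ or $C_i$. Then $a_0\le2$ and $a_{i+1}\le pa_i+p^{i+1}$, so $a_i\le(i+2)p^i$.

Restoring (4) at stage $i$ takes at most $pa_i$ trips, each of at most $(2T)^{i+1}$ edges. Including the routes of its links, an event samples at most
$$\sum_{i<K}(i+3)(2pT)^{i+1}$$
edges. A query samples at most $\sum_{i<K}(2pT)^{i+1}$ edges. Since $pT=O(\log^3n)$, both are at most $(C\log n)^{3K}$ for an absolute constant $C$. ∎
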